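\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}

\title{How Many Log-normal Causes Imitate One Weibull Cause?\\ Approximation and Attribution in Competing Accelerated Failure Time Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competing accelerated failure time (cAFT) models attribute a failure to latent causes through winning probabilities, and come in a Weibull and a log-normal version. We ask how many log-normal causes are needed to imitate a Weibull model, and which attributions survive the imitation. We prove that the best error attainable with $L$ log-normal causes lies between $\exp(-CL)$ and $\exp(-cL^{1/3})$. In particular, the maximum of $L$ independent normal variables with suitable means and variances approaches the Gumbel law faster than any power of $L$, whereas the best rate for identically distributed variables is $1/\log L$. Consequently, $n$ observations cannot distinguish one Weibull cause from $O(\log^3 n)$ log-normal causes. In every accurate imitation, all individual winning probabilities are small. Pooled according to their regression coefficients, however, they converge to those of the Weibull model. The number of causes and the dominance of a cause thus depend on the assumed error law, while the share of risk attached to a covariate effect agrees between the two versions.
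\end{abstract}

\begin{center}
\textbf{Keywords:} competing factors, winning probability, Gumbel approximation, equal-weight quadrature
\end{center}

\section{Introduction}
When several disease mechanisms act on a patient at once, the data often record only the time of failure, and any attribution to a cause rests on a model. The cAFT model of \citet{Wang}, which builds on max-linear regression \citep{Cui}, takes the log survival time to be the minimum of several independent linear regressions, called competing factors (CFs). The share of the hazard due to a CF is its winning probability, and is used to name a patient's dominant mechanism. \citet{Wang} develop a Weibull and a log-normal version, and report consistent results from the two in their applications. Since the true number of CFs is unknown, it is natural to ask whether a single cause in one version could be many causes in the other.

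Extreme value theory gives a first answer. The normalised minimum of $L$ identically distributed normal variables tends to the Gumbel law \citep{FT}, so one Weibull CF is a limit of log-normal CFs. The convergence is very slow. \citet{Hall} proved that the best error has order $1/\log L$; see \citet{GJU} and \citet{MT} for refinements. Changing the target law gives $(\log L)^{-2}$ \citep{Cohen}, and transforming the maximum gives $(\log L)^{-3}$ \citep{ZX}. For non-identically distributed Gaussian arrays, \citet{EKS} obtain limit laws. The published rates known to us are all logarithmic. At Hall's rate, an imitation within the sampling error $n^{-1/2}$ would need $\exp(c\sqrt n)$ CFs.

In this paper, we show that a power of $\log n$ is enough when each CF has its own location and scale, as it does in the cAFT model. The main obstacle is that CFs have no weights. Each adds exactly one unit of its hazard to the total, so the usual approximation of a mixture by a weighted quadrature is unavailable.

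We make three contributions. First, we bound the best approximation error between $\exp(-CL)$ and $\exp(-cL^{1/3})$, so that the number of CFs needed is polylogarithmic in the inverse error. Second, we prove that no accurate imitation contains a dominant CF, however many CFs it uses. Third, we identify an attribution on which the two versions must agree: the winning probabilities pooled by covariate effect.

Section \ref{sec:model} sets out the two models. Section \ref{sec:theory} states the theorems, Section \ref{sec:inference} gives their implications for inference, and Section \ref{sec:conclusion} concludes. The proofs of the theorems are in Appendix A.

\section{Model Specification}\label{sec:model}
Given covariates $x\in\mathbb R^p$, the cAFT model for the log survival time is
\[
Y=\min_{1\le l\le L}(\mu_l+\sigma_l\epsilon_l),\qquad \mu_l=\alpha_l+x^\top\beta_l,\quad \sigma_l>0,
\]
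with independent and identically distributed errors $\epsilon_l$. Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution and survival functions, and put $\Lambda=-\log\bar\Phi$, which is convex. Normal errors give the \emph{competing log-normal model}, with survival function
\[
S(y\mid x)=\e^{-H(y\mid x)},\qquad H=\sum_{l=1}^L H_l,\qquad H_l(y\mid x)=\Lambda\Big(\frac{y-\mu_l}{\sigma_l}\Big).
\]
Standard Gumbel errors, with $\mathbb P(\epsilon>y)=\exp(-\e^y)$, give the \emph{competing Weibull model}. We mark its quantities by a superscript $0$ and write $M$ for its number of CFs:
\[
G(y\mid x)=\e^{-H^0(y\mid x)},\qquad H^0=\sum_{i=1}^M H_i^0,\qquad H_i^0(y\mid x)=\exp\Big(\frac{y-\alpha_i^0-x^\top\beta_i^0}{\sigma_i^0}\Big).
\]
With $h_l=\partial_yH_l$ and $h=\sum_lh_l$, the winning probability of the $l$-th CF is $\eta_l(y\mid x)=h_l/h$. Its overall winning probability $\pi_l(x)$ is the probability that it attains the minimum. We omit $x$ when it is fixed.

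Unlike \citet{Wang}, we allow different CFs to use the same predictors. The law of $Y$ in the log-normal model still determines $L$ and the pairs $(\mu_l,\sigma_l)$ up to order \citep{AG}.

\section{Theoretical Results}\label{sec:theory}
\subsection{The number of competing factors}
\begin{theorem}\label{thm:rate}
\emph{(a)} There is an absolute constant $c>0$ such that, for all large $L$, some family of at most $L$ independent normal variables has a minimum within $\exp(-cL^{1/3})$ of the standard Gumbel law in total variation.

Hence every competing Weibull model with $M$ CFs is within $M\exp(-cL^{1/3})$ in total variation, uniformly in $x$, of a competing log-normal model with at most $ML$ CFs.

\emph{(b)} For every competing Weibull law $G$ there is $C>0$ such that every competing log-normal law $S$ with $L$ CFs satisfies
\[
\sup_y|S(y)-G(y)|\ge \exp(-CL).
\]
\end{theorem}

The second assertion of (a) follows from the first by replacing each Gumbel error with an independent copy of the normal minimum. To prove the first, we write the Gumbel hazard exactly as an integral of normal hazards against a positive measure with an explicit lower bound (Proposition \ref{prop:exact}). That lower bound allows us to replace the measure by unit masses.

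No imitation is possible in the opposite direction. The function $\log H^0$ is convex in $y$, and pointwise limits preserve convexity. In a log-normal model, $\log H(y)$ tends to $-\infty$ quadratically as $y\to-\infty$, so it is not convex.

\subsection{Winning probabilities}
The next two theorems apply to all imitations, with any number of CFs.

\begin{theorem}\label{thm:small}
Fix a competing Weibull law $G$ and a compact interval $I$. There are $c,K_0>0$ such that, if $K\ge K_0$ and a competing log-normal law satisfies $\sup_y|S(y)-G(y)|\le\e^{-K}$, then
\[
\max_l\pi_l\le K^{-c},\qquad \max_l\sup_{y\in I}\eta_l(y)\le K^{-c}.
\]
\end{theorem}

The bound is sharp up to the value of $c$. Theorem \ref{thm:rate} gives such imitations with $O(K^3)$ CFs, and one of these CFs must have $\pi_l$ of order at least $K^{-3}$.

\begin{theorem}\label{thm:pool}
Let $S_j$ be competing log-normal models with $S_j(y\mid x)\to G(y\mid x)$ for all $y$ and all $x$ in an open set $U$. Then, for every $y$ and every $x\in U$,
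\[
\sum_l\eta_{j,l}(y\mid x)\,\delta_{\beta_{j,l}}\longrightarrow\sum_{i=1}^M\eta_i^0(y\mid x)\,\delta_{\beta_i^0}
\]
weakly as probability measures on $\mathbb R^p$, where $\delta_\beta$ is the unit mass at $\beta$.
\end{theorem}

\section{Implications for Inference}\label{sec:inference}
\begin{corollary}\label{cor:test}
Fix a competing Weibull model with $M$ CFs.

\emph{(a)} Fix any covariate distribution, and any censoring mechanism that is independent of $Y$ given the covariates. There are competing log-normal models with $O(\log^3n)$ CFs under which the law of $n$ observations is within $M/n$ of the Weibull one in total variation. In these models $\max_l\pi_l(x)\to0$ for every $x$.

\emph{(b)} From $n$ uncensored observations at a fixed $x$, the Weibull model can be tested against all competing log-normal models with at most $c\log n$ CFs, for some $c>0$, with both error probabilities tending to zero uniformly.
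\end{corollary}

\begin{proof}
For (a), choose $L=O(\log^3n)$ in Theorem \ref{thm:rate}(a) so that the error is at most $Mn^{-2}$. Censoring does not increase total variation, and $n$ observations multiply the bound by $n$. Theorem \ref{thm:small} gives the last claim. For (b), Theorem \ref{thm:rate}(b) places the alternatives at distance at least $n^{-1/3}$ from $G$. Reject when the Kolmogorov--Smirnov statistic exceeds $n^{-1/3}/2$, and apply the Dvoretzky--Kiefer--Wolfowitz inequality.
\end{proof}

For $M=1$, part (a) says that no test separates a model with one cause, which always wins, from a model with $O(\log^3n)$ causes, each of which rarely wins.

Theorem \ref{thm:pool} is more favourable to the biomarker findings of \citet{Wang}. Suppose that a gene has a positive coefficient in one Weibull CF and a negative coefficient in the other. Then every sufficiently accurate log-normal imitation also contains both signs, and gives each sign nearly the same total winning probability.

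\section{Concluding Remarks}\label{sec:conclusion}
The Weibull and log-normal cAFT models can describe practically the same data while disagreeing about how many causes there are and whether any is dominant. They do agree about the distribution of covariate effects weighted by winning probability, which makes it the safer summary to report.

We have not determined the exact rate. For the best error $d_L$, our bounds confine the limit points of $\log\log(1/d_L)/\log L$ to $[1/3,1]$, and closing this gap is open. The constants in the construction are not explicit, so we make no claim about particular sample sizes.

\appendix
\section{Technical Proofs}
Throughout, $c$ and $C$ are positive constants that may change from line to line, $K$ is large, and $p_v$ is the $N(0,v)$ density. Sections A.1 and A.2 prove Theorems \ref{thm:rate}(b), \ref{thm:small} and \ref{thm:pool}. Sections A.3--A.5 prove Theorem \ref{thm:rate}(a).

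\subsection{The lower bound}
We count sign changes along the heat flow, as \citet{KMV} do for Gaussian mixtures. The tool is that convolution with $p_v$ does not increase the number of sign changes of a signed measure \citep{Karlin}.

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
It suffices to show that $\sup|S-G|\le\e^{-K}$ implies $L\ge cK$. We may assume $L\le K$. After an affine change of $y$, we have $H^0(y)=\e^y\{1+O(\e^{\gamma y})\}$ as $y\to-\infty$, for some $\gamma\in(0,1]$. Put $P_l(y)=\Phi\{(y-\mu_l)/\sigma_l\}$. Since $\sum_lP_l\le H\le\sum_lP_l+H^2$,
\begin{equation}\label{eq:tail}
\sum_lP_l(y)=\e^y\{1+O(\e^{-\gamma K/4})\}\quad\text{on } I=[-K/2,-K/4].
\end{equation}
Also $P_l(-K)\le3\e^{-K}$, so $(K+\mu_l)/\sigma_l\ge1.4\sqrt K$. Let $v=100K$. If $\sigma_l^2\ge v$, then $P_l\le\bar\Phi(1.3\sqrt K)\le\e^{-0.8K}$ on $I$. Thus \eqref{eq:tail} also holds for the sum $P$ of those $P_l$ with $\sigma_l^2<v$.

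Put $\xi=\sqrt\gamma/20$ and
\[
W(y)=\e^y\{1+\tfrac12\e^{-\gamma K/8}\cos\xi y\},\qquad W_0(y)=\e^{y-v/2}\{1+\tfrac12\cos(\xi y-\xi v)\}.
\]
Then $W=p_v*W_0$ and $W_0'>0$. By \eqref{eq:tail}, $P-W$ alternates in sign at the multiples of $\pi/\xi$ in $I$. Hence $P'-W'$ has at least $\xi K/(4\pi)-3$ sign changes.

On the other hand, $P'-W'$ is obtained by running the heat flow from $-W_0'$ for time $v$, adding a unit mass at $\mu_l$ when the remaining time is $\sigma_l^2$. The initial function has no sign change, each mass adds at most two, and the flow adds none. Therefore $2L\ge\xi K/(4\pi)-3$.
\end{proof}

\subsection{Winning probabilities}
The first proof bounds an entire function by its values on the real line, in the spirit of the stability theory for Cram\'er's theorem \citep{LO}.

\begin{proof}[Proof of Theorem \ref{thm:small}]
For real $a,b$ we have
\begin{equation}\label{eq:growth}
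\log|\bar\Phi(a+\ii b)|\le\Lambda(a+2|b|).
\end{equation}
Indeed, $|\Phi(a+\ii b)|\le\e^{b^2/2}\Phi(a)$, and likewise for $\bar\Phi$. If $a+|b|\le0$, monotonicity of $\e^{t^2/2}\Phi(t)$ gives $|\Phi(a+\ii b)|\le\Phi(a+|b|)\le\Lambda(a+|b|)$, which implies \eqref{eq:growth}. Otherwise the left side of \eqref{eq:growth} is at most $b^2/2\le\Lambda(|b|)\le\Lambda(a+2|b|)$.

Let $R=\frac14(\min_i\sigma_i^0)\log K$. Then $H^0(3R)\le CK^{3/4}$, so $H(3R)\le CK^{3/4}$. By \eqref{eq:growth}, $|S|\le\exp(CK^{3/4})$ on the complex disc $|z|\le R$, and the same bound holds for $|G|$ and $1/|G|$. Apply the two-constants theorem to $S-G$ on the upper and lower half discs. It gives
\[
|S-G|\le\exp(-cK+CK^{3/4})<|G|\quad\text{for }|z|\le R/2,
\]
so $S$ has no zero there.

By Hadamard's factorisation theorem, $\bar\Phi$ has a complex zero $\zeta$, since it is entire of order two and is not the exponential of a quadratic. Thus $|\mu_l+\sigma_l\zeta|>R/2$ for every $l$. Moreover, $P_l(-R/8)\le1-S(-R/8)\le\e^{-cR}$, so $\mu_l+R/8\ge c\sigma_l\sqrt R$. If $\mu_l<R/4$, this gives $|\mu_l|\le R/4$ and $\sigma_l\le C\sqrt R$, a contradiction. Hence $\mu_l\ge R/4$, and
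\begin{equation}\label{eq:far}
\frac{\mu_l-y}{\sigma_l}\ge\frac{\mu_l+R/8}{3\sigma_l}\ge c\sqrt{\log K}\qquad\text{for all $l$ and all }y\le R/8.
\end{equation}
It follows that $\pi_l\le P_l(R/8)+S(R/8)\le K^{-c}$. For $y\in I$, convexity gives $h_l(y)\le H_l(y+1)\le K^{-c}$ and $h(y)\ge H(y)-H(y-1)\ge c$, which bounds $\eta_l(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pool}]
Fix $(y,x)$ and suppress $j$. For small $w\in\mathbb R^{1+p}$, write $H_l[w]$ for the value of $H_l$ at $(y,x)+w$. With $z_l=(\mu_l-y)/\sigma_l$ and $\xi_l=(z_l/\sigma_l)(1,-\beta_l)$,
\[
H_l[w]=\Lambda(-z_l+\xi_l^\top w/z_l).
\]
At each fixed covariate value, the convergence of $S_j$ is uniform in $y$. So \eqref{eq:far} shows that, for each fixed $w$, the argument of $\Lambda$ tends to $-\infty$ uniformly in $l$.

We have $\Lambda'(-z)/\Lambda(-z)\ge z$ for $z>0$, with asymptotic equality as $z\to\infty$. Writing $a=\xi_l^\top w$, this has two consequences. First, $H_l[w]/H_l[0]=\e^a\{1+o(1)\}$ uniformly for bounded $a$. Second, if $a\ge0$ and $j$ is large, then $2a\le z_l^2$, and so
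\[
\log\frac{H_l[2w]}{H_l[w]}\ge\int_{a/z_l}^{2a/z_l}(z_l-t)\dd t\ge\frac a4.
\]
As $\sum_lH_l[2w]$ is bounded, the terms with $\xi_l^\top w>A$ contribute at most $C\e^{-A/4}$ to $\sum_lH_l[w]$, and hence also to $\sum_lH_l[0]$.

Taking $w$ along the positive and negative coordinate axes shows that the measures $\nu_j=\sum_lH_l[0]\delta_{\xi_l}$ are tight. The two consequences also show that any limit point $\nu$ satisfies $\int\e^{\xi^\top w}\nu(\mathrm d\xi)=\lim_j\sum_lH_l[w]=H^0[w]$ for small $w$. By uniqueness of Laplace transforms, $\nu=\sum_iH_i^0[0]\delta_{\xi_i^0}$ with $\xi_i^0=(1,-\beta_i^0)/\sigma_i^0$.

Finally, $h_l=H_l[0]\,\xi_{l,1}\{1+o(1)\}$ uniformly in $l$, where $\xi_{l,1}$ is the first coordinate, and $h\to h^0$ by convexity in $y$. Thus $\sum_lh_l\delta_{\xi_l}\to\sum_ih_i^0\delta_{\xi_i^0}$ vaguely and in total mass, hence weakly. The map $\xi_l\mapsto\beta_l$ is continuous at each $\xi_i^0$, and the theorem follows.
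\end{proof}

\subsection{Normal hazards and an integral equation}
For $u>0$, $\mu\ge0$ and $v>0$, put $z=(u+\mu)/\sqrt v$ and
\[
g_{\mu,v}(u)=p_v(u+\mu),\qquad h_{\mu,v}(u)=g_{\mu,v}(u)/\Phi(z),\qquad H_{\mu,v}(u)=-\log\Phi(z).
\]
For any $N>0$, $h_{\mu,v}(u)$ and $H_{\mu,v}(u)$ are the hazard and cumulative hazard of a normal variable with mean $\log N+\mu$ and variance $v$, at $y=\log N-u$. The Gumbel hazard at that point is $N\e^{-u}$.

\begin{lemma}\label{lem:kernel}
There is a function $k\ge0$, vanishing on $[1/2,\infty)$, with $\int k\le2^{-1/2}$ and $k(w)\le C(1/2-w)^{-1/2}$ for $w<1/2$, such that
\begin{equation}\label{eq:kernel}
h_{\mu,v}=g_{\mu,v}+\int_0^{1/2}g_{\mu,vw}\,k(w)\dd w.
\end{equation}
It is continuously differentiable on some interval $[0,w_0]$, with $k_0:=k(0)=2/\pi$ and $k'(0)=4(\pi-3)/\pi^2>0$.
\end{lemma}

\begin{proof}
The formula of \citet{Craig} can be written as
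\begin{equation}\label{eq:craig}
\Psi(q):=\bar\Phi(\sqrt{2q})=\int_1^\infty\e^{-qt}B_1(t)\dd t,\qquad B_1(t)=\frac{\one_{t>1}}{2\pi t\sqrt{t-1}}.
\end{equation}
In particular, $|\Psi|\le1/2$ for $\operatorname{Re}q\ge0$. The function $B(t)=\sum_{j\ge1}B_1^{*j}(t-1)$ has mass one and is supported on $t\ge2$. At $q=z^2/2$, its Laplace transform is
\[
\widehat B(q)=\frac{\e^{-q}\Psi(q)}{1-\Psi(q)}=\sqrt{2\pi}\Big\{\frac{\phi(z)}{\Phi(z)}-\phi(z)\Big\}.
\]
Hence $k(w)=w^{-3/2}B(1/w)$ satisfies \eqref{eq:kernel}, and $\int k=\int t^{-1/2}B\le2^{-1/2}$. Since $B_1*B_1$ is bounded, $B(t)\le C(t-2)^{-1/2}+C$.

To expand $B$ at infinity, use Fourier inversion with a smooth cut-off at the origin. Away from the origin, rotating the contour in \eqref{eq:craig} gives $\Psi(\ii\xi)=\e^{-\ii\xi}A(\xi)$ with $A^{(j)}(\xi)=O(|\xi|^{-1/2-j})$. Write
\[
\widehat B=\e^{-q}\sum_{j=1}^5\Psi^j+\frac{\e^{-q}\Psi^6}{1-\Psi}.
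\]
On the imaginary axis, all derivatives of the last term are $O(|\xi|^{-3})$. Repeated integration by parts shows that the part away from the origin contributes, for $t\ge7$, a $C^1$ function which decays together with its derivative faster than any power.

Near the origin, $\widehat B$ is a convergent series in $q^{1/2}$. A half-integer power $q^\nu$ contributes $t^{-\nu-1}/\Gamma(-\nu)$ to the expansion, and integer powers contribute nothing \citep[Chapter 4]{Lighthill}. The odd part of $\phi(z)/\Phi(z)$ is $-2z/\pi+\{4/(3\pi)-4/\pi^2\}z^3+O(z^5)$. Therefore
\[
B(t)=\frac2\pi\,t^{-3/2}+\frac{4(\pi-3)}{\pi^2}\,t^{-5/2}+O(t^{-7/2}).
\]
Applying the same argument to $q\widehat B(q)$ shows that this expansion may be differentiated once. The remaining claims follow.
\end{proof}

By \eqref{eq:kernel}, $\int\rho(s)h_{0,s}\dd s=\int(\rho+\K\rho)(s)g_{0,s}\dd s$, where
\[
\K\rho(s)=\int_0^\infty\rho(v)k(s/v)\frac{\mathrm dv}v=k_0\int_0^\infty\rho(v)\frac{\mathrm dv}v+\int_0^\infty\rho(s/w)\{k(w)-k_0\}\frac{\mathrm dw}w.
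\]
We need positive solutions of $\rho+\K\rho=r$. Define
\[
D(\beta)=1+\int_0^\infty\{k(w)-k_0\}w^{-\beta-1}\dd w,\qquad0<\operatorname{Re}\beta<1.
\]
This function is analytic. It tends to $-\infty$ as $\beta\downarrow0$ because $k_0>0$, and to $+\infty$ as $\beta\uparrow1$ because $k'(0)>0$. Fix $b\in(0,1)$ with $D(b)=0$. Since the zeros are countable, we can also fix $b_1\in(b,1)$ such that $D$ has no zero with real part $b_1$.

Let $\psi(s)=s^{b_1}$ on $(0,1]$ and $\psi(s)=\e^{-s/2}$ on $(1,\infty)$. Let $\mathcal Y$ be the space with norm $\|\rho/\psi\|_\infty$, and let $\mathcal X=\mathcal Y\oplus\mathbb R\e^{-s/2}$. The norm of $\mathcal X$ satisfies
\begin{equation}\label{eq:norm}
\|f\|\le C\Big\{\sup_{s}\e^{s/2}|f(s)|+\sup_{s\le1}\frac{|f(s)-f(0)|}s\Big\}.
\end{equation}
Let $\mathcal E$ be the linear span of the functions $\e^{-\theta^2s/2}$ with $1\le\theta\le1.01$, and put $\rho_\circ(s)=\min(s^b,\e^{-s/2})$.

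\begin{lemma}\label{lem:fredholm}
\emph{(a)} For some finite-dimensional $\mathcal F\subset\mathcal E$, the map $(\rho,r)\mapsto\rho+\K\rho-r$ from $\mathcal Y\times\mathcal F$ to $\mathcal X$ has a bounded linear right inverse $\mathcal R$.

\emph{(b)} There are $r_*\in\mathcal E$ and $\rho_*$ with $\rho_*+\K\rho_*=r_*$ and $\rho_\circ/2\le\rho_*\le2\rho_\circ$.
\end{lemma}

\begin{proof}
We first describe the closure $\overline{\mathcal E}$ in $\mathcal X$. The $\mathcal X$-valued map $\gamma\mapsto\e^{-\gamma s}$ is analytic for $\gamma>1/2$. By the Hahn--Banach theorem, $\overline{\mathcal E}$ therefore contains $\e^{-\gamma s}$ for all $\gamma\ge1/2$. Approximating in $C^1$ by polynomials in $\e^{-s}$, we see that it contains $C_c^\infty[0,\infty)$. As $b_1<1$, it then contains every continuous $f$ with $f(s)=f(0)+O(s)$ at zero and $f(s)=o(\e^{-s/2})$ at infinity.

(a) The second formula for $\K$ shows that $\K\rho$ is a constant plus $O(s^{b_1})\|\rho\|$ on $(0,1]$. The first gives
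\begin{equation}\label{eq:Kbound}
|\K\rho(s)|\le2^{-1/2}\sup_{v\ge2s}(v/s)|\rho(v)|.
\end{equation}
So $\K:\mathcal Y\to\mathcal X$ is bounded. Let $\mathcal A$ be $I+\K$ followed by the projection onto $\mathcal Y$. Up to an operator of finite rank, $\mathcal A$ is block triangular with respect to $(0,1]$ and $(1,\infty)$.

The block on $(1,\infty)$ is invertible, since $\K$ has norm at most $\sqrt{2/\e}<1$ there by \eqref{eq:Kbound}. On $(0,1]$, the substitution $\rho(s)=s^{b_1}\varphi(-\log s)$ turns the block into the identity plus a convolution operator on the half-line. Its kernel is integrable and its symbol is $D(b_1+\ii\xi)$. Such an operator is Fredholm on $L^\infty(0,\infty)$ whenever its symbol has no real zero \citep{Krein}. Hence $\mathcal A$ is Fredholm.

The operator $\mathcal A-I$ has the integral kernel $\{k(s/v)-k_0\e^{-s/2}\}/v$, whose absolute value also defines a bounded operator on $\mathcal Y$. So $\mathcal A$ is the adjoint of an operator on a weighted $L^1$ space, and its range is the annihilator of finitely many functions in that space. The range therefore has a complement spanned by functions in $C_c^\infty(0,\infty)$. These functions, $\e^{-s/2}$ and $(I+\K)\mathcal Y$ together span $\mathcal X$. Surjectivity is stable under small perturbations, so we may replace the functions by nearby elements of $\mathcal E$. The resulting map is onto and has a finite-dimensional kernel, which proves (a).

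(b) The function $f=\rho_\circ+\K\rho_\circ$ is continuous. At infinity it equals $\e^{-s/2}+O(\e^{-s})$, by \eqref{eq:Kbound}. For small $s$,
\[
f(s)=k_0\int_0^\infty\rho_\circ(v)\frac{\mathrm dv}v+D(b)s^b+\int_0^\infty\{\rho_\circ(v)-v^b\}\{k(s/v)-k_0\}\frac{\mathrm dv}v.
\]
Here $D(b)=0$. The last integrand vanishes for small $v$ and is $O(sv^{b-2})$ otherwise. Thus $f(s)=f(0)+O(s)$, and $f\in\overline{\mathcal E}$. Choose $r_\circ\in\mathcal E$ close to $f$, and let $(\rho',r')=\mathcal R(r_\circ-f)$. Since $\psi\le C\rho_\circ$, the pair $\rho_*=\rho_\circ+\rho'$, $r_*=r_\circ+r'$ has the required properties.
\end{proof}

\subsection{An exact positive representation of the Gumbel hazard}
\begin{proposition}\label{prop:exact}
There is $T>1$ with the following property. For every $V\ge3T$, with $m(s)=(s-V)_+/2$, there are positive functions $\varrho$ and $\omega$ such that
\begin{equation}\label{eq:exact}
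\e^{-u}=\int_0^\infty\varrho(s)h_{m(s),s}(u)\dd s+\int_1^{4T}\omega(\mu)h_{\mu,T}(u)\dd\mu,\qquad u>0.
\end{equation}
They satisfy $\varrho(s)\asymp\min\{s^b,\e^{-\min(s,V)/2}\}$ and $\omega\asymp1$, with constants independent of $V$.
\end{proposition}

The idea is to express every term as an integral of the functions $g_{m(s),s}$, and to match the densities. The term with variance $T$ supplies enough freedom to make $\varrho$ close to a multiple of $\rho_*$ for small $s$.

\begin{proof}
We take $T$ large. Until $T$ is fixed at the end, constants depend on neither $T$ nor $V$.

\emph{Step 1: reduction to one curve.} Let $f_\mu(\tau)=\mu p_\tau(\mu)/\tau$ for $\tau>0$, and zero otherwise. This is the density of the time at which Brownian motion from $\mu>0$ first hits zero. By scaling,
\begin{equation}\label{eq:f}
f_\mu(\tau)\le\frac C\tau,\qquad|f_\mu'(\tau)|\le\frac C{\tau^2},\qquad f_\mu(\tau)+|f_\mu'(\tau)|\le C\e^{-2\mu^2/(5\tau)}\ \text{ if }\mu\ge1.
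\end{equation}
Since $f_\mu(\tau)=-\partial_\mu p_\tau(\mu)$, integration by parts gives
\begin{equation}\label{eq:sinh}
\int_0^\infty2\sinh(\theta\mu)f_\mu(\tau)\dd\mu=\theta\e^{\theta^2\tau/2},\qquad\int_0^\infty(\e^\mu-1)f_\mu(\tau)\dd\mu=\e^{\tau/2}\Phi(\sqrt\tau).
\end{equation}

For $\mu>m(v)$, run Brownian motion from $\mu$ for time $v$, and let $s$ denote the remaining time. Let $\Pi_{\mu,v}(s)$ be the density of the remaining time at the first meeting with the curve $m(s)$. A path ending at $-u<0$ must meet the curve, so the strong Markov property gives
\begin{equation}\label{eq:sweep}
g_{\mu,v}=\int_0^v\Pi_{\mu,v}(s)g_{m(s),s}\dd s.
\end{equation}
For $v\le V$ we have $\Pi_{\mu,v}(s)=f_\mu(v-s)$. In general,
\begin{equation}\label{eq:Pi}
\Pi_{\mu,v}(s)\le f_{\mu-m(s)}(v-s).
\end{equation}
For $s<V$, this holds because the meeting is also the first visit to zero. For $V<s<v$, the first-passage density to a straight line is $\{\mu-m(v)\}p_{v-s}\{\mu-m(s)\}/(v-s)$, which implies the bound.

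By \eqref{eq:kernel} and \eqref{eq:sweep}, for $\mu\ge m(v)$ we have $h_{\mu,v}=g_{\mu,v}+\int E_{\mu,v}(s)g_{m(s),s}\dd s$, where
\[
E_{\mu,v}(s)=\int\Pi_{\mu,vw}(s)k(w)\dd w\quad(\mu>0),\qquad E_{0,v}(s)=k(s/v)/v.
\]
These functions are non-negative and vanish for $s>v/2$.

Next, $\e^{-u}=\e^{-V/2}\int_{\mathbb R}\e^\mu p_V(u+\mu)\dd\mu$. Split $\e^\mu$ as $\min(1,\e^\mu)+(\e^\mu-1)_+$. For the first part use $\min(1,\e^\mu)=\frac12\int_0^\infty p_\tau(\mu-\tau/2)\dd\tau$, and for the second use \eqref{eq:sinh} and \eqref{eq:sweep}. This gives
\[
\e^{-u}=\int_0^\infty F(s)g_{m(s),s}(u)\dd s,\qquad F(s)=\e^{-\min(s,V)/2}\,\Phi\big(\sqrt{(V-s)_+}\big).
\]
By Tonelli's theorem, it is enough to find positive $\varrho$ and $\omega$ with
\begin{equation}\label{eq:match}
\varrho(s)+\int_0^\infty\varrho(v)E_{m(v),v}(s)\dd v+\int_1^{4T}\omega(\mu)\{f_\mu(T-s)+E_{\mu,T}(s)\}\dd\mu=F(s).
\end{equation}

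\emph{Step 2: the range $s>V$.} Abbreviate $E_v=E_{m(v),v}$. If $v\ge3V/2$ and $s<v/2$, then $m(v)-m(s)\ge v/6$. So \eqref{eq:f} and \eqref{eq:Pi} give $E_v(s)\le C\e^{-v/45}$. If $V<v<3V/2$, then
\[
E_v(s)=\frac1v\int f_{m(v)}(\tau)k\Big(\frac{s+\tau}v\Big)\dd\tau\le C(v/2-s)^{-1/2}\qquad(s<v/2).
\]
The inequality uses the bound on $k$, splitting the integral at $\tau=(v/2-s)/2$ and using $f_\mu(\tau)\le C/\tau$ on the second part. Consequently,
\begin{equation}\label{eq:J}
\int_V^\infty E_v(s)\dd v\le C\e^{-V/30}+C\sqrt V\,\one_{s<3V/4}.
\end{equation}

We also need Lipschitz bounds on $[0,1]$. For $V<v<3V/2$, write $k$ as a Lipschitz function plus an integrable function supported on $w\ge w_0/2$. The contribution of the first is Lipschitz by the formula for $E_v$ above. So is that of the second, by \eqref{eq:f}, since $vw-s\ge1$. Both Lipschitz constants are $O(1)$.

For $v\ge3V/2$, we claim that $|\partial_s\Pi_{m(v),vw}(s)|\le C\e^{-cv}$ on $[0,1]$. If $vw\le V$, this follows from \eqref{eq:f}. Otherwise, condition on the position $Z\sim N(m(v),vw-2)$ at remaining time $2$, which gives the bound $C\,\mathbb E\e^{-Z^2/5}\le C\e^{-cv}$. Hence
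\begin{equation}\label{eq:JL}
\int_V^\infty|E_v(s)-E_v(0)|\dd v\le CVs,\qquad s\le1.
\end{equation}

For $s>V$, equation \eqref{eq:match} reads $\varrho(s)+\int_V^\infty\varrho(v)E_v(s)\dd v=\frac12\e^{-V/2}$. By \eqref{eq:J}, the integral operator has norm at most $1/4$ on $L^\infty(V,\infty)$. So there is a solution with $\frac13\le\e^{V/2}\varrho\le\frac23$ on $(V,\infty)$. Its contribution to the range $s<V$ is
\[
\Delta_1(s)=\one_{s<V}\int_V^\infty\varrho(v)E_v(s)\dd v.
\]
By \eqref{eq:norm}, \eqref{eq:J} and \eqref{eq:JL}, $\|\Delta_1\|\le C(\e^{-V/30}+V\e^{-V/8})\le C\e^{-T/10}$.

\emph{Step 3: the range $s<V$.} Put $\varepsilon=\e^{-T/20}$. For $(\rho',r')$ in the unit ball of $\mathcal Y\times\mathcal F$, let $\rho=\rho_*+\rho'$ and $r=r_*+r'$. Write $r=\sum_jc_j\theta_j\e^{-\theta_j^2s/2}$. The finitely many $\theta_j\in[1,1.01]$ are fixed, and the $c_j$ are bounded. Define
\[
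\omega(\mu)=2\e^{-T/2}\sinh\mu-2\varepsilon\sum_jc_j\e^{-\theta_j^2T/2}\sinh(\theta_j\mu).
\]
Since $\sinh(\theta\mu)\le\theta\e^{(\theta-1)\mu}\sinh\mu$, we have $|\omega(\mu)|\le C\e^{1.01\mu}$ for all $\mu>0$, and
\begin{equation}\label{eq:omega}
\omega(\mu)=2\e^{-T/2}\sinh\mu\,\{1+O(\e^{-T/100})\},\qquad0<\mu\le4T.
\end{equation}
By \eqref{eq:sinh}, $\int_0^\infty\omega(\mu)f_\mu(T-s)\dd\mu=\e^{-s/2}-\varepsilon r(s)$ for $s<T$. Put
\[
Q(s)=\int_0^1\omega(\mu)f_\mu(T-s)\dd\mu,\qquad\rho_0=Q\one_{(T/2,T)}+(F-\varepsilon r)\one_{(T,V)}.
\]
Because $\int_0^\infty\mu f_\mu(\tau)\dd\mu=1/2$, we have $0\le Q\le C\e^{-T/2}$. Also $F\ge\e^{-s/2}/2$, so $0\le\rho_0\le C\e^{-s/2}$.

Set $\varrho=\rho_0+\varepsilon\rho$ on $(0,V)$. Then \eqref{eq:match} holds on $(0,V)$ provided that
\begin{equation}\label{eq:fixed}
\varepsilon(\rho+\K\rho-r)=\Delta,
\end{equation}
where
\begin{align*}
\Delta(s)={}&\{F(s)-\e^{-s/2}\}\one_{s<T}+Q(s)\one_{s<T/2}+\int_{4T}^\infty\omega(\mu)f_\mu(T-s)\dd\mu\\
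&-\int_1^{4T}\omega(\mu)E_{\mu,T}(s)\dd\mu+\one_{s<V}\,\K\big(\varepsilon\rho\one_{(V,\infty)}-\rho_0\big)(s)-\Delta_1(s).
\end{align*}

We bound the terms by \eqref{eq:norm}. The first has norm $O(\e^{-T})$, since $V-s\ge2T$. By \eqref{eq:f}, the second has norm $O(\e^{-T/4})$ and the third has norm $O(\e^{-T})$. The fourth vanishes for $s>T/2$. With $\tau=T/2-s$, it and its derivative are bounded by
\[
C\e^{-T/2}\int_0^\infty\e^{\mu-2\mu^2/(5\tau)}\dd\mu\le C\sqrt T\,\e^{-3T/16-5s/8}.
\]
In the fifth term, $\K$ acts on a function supported on $v\ge T/2$ and bounded by $C\e^{-v/2}$. For $s\ge1$, \eqref{eq:Kbound} gives the bound $C\e^{-s/2-T/10}$. For $s\le1$, the term and its derivative are $O(\e^{-T/4})$, since $s/v\le w_0$. Altogether, $\|\Delta\|\le C\e^{-T/10}$.

The map $(\rho',r')\mapsto\mathcal R(\Delta/\varepsilon)$ is affine, and sends the unit ball into the ball of radius $C\e^{-T/20}$. For large $T$ it is therefore a contraction. Its fixed point solves \eqref{eq:fixed} and has norm $O(\e^{-T/20})$, so $\rho\asymp\rho_\circ$. Now fix $T$. The bounds on $\varrho$ follow from this and Step 2, and those on $\omega$ from \eqref{eq:omega}.
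\end{proof}

\subsection{From the representation to finitely many CFs}
We use a result of \citet[Corollary 4.2 with $\eta=1/2$]{GP}, which rests on the method of \citet{Kane}. Let $w$ be a weight function on $[-1,1]$, and let the set $A$ satisfy $\int_A(1-t^2)^{-1/2}\dd t\le\pi/\{4(2n+1)\}$. Then an equal-weight quadrature for $w$, exact for polynomials of degree at most $n$, exists with any number of nodes that is at least
\[
4n\int w\Big/\operatorname*{ess\,inf}_{t\notin A}\sqrt{1-t^2}\,w(t).
\]

\begin{lemma}\label{lem:quad}
Let $I$ be an interval of length $\ell\ge1$, and let $d(t)$ be the distance from $t$ to its nearer endpoint. Let $W$ be a weight on $I$ with integer total mass $n_I$ and
\[
W(t)\ge C_1K\min\{K\ell,\sqrt{\ell/d(t)}\},
\]
where $C_1$ is a large absolute constant. Then there are $t_1,\ldots,t_{n_I}\in I$ such that
\[
\Big|\sum_j\varphi(t_j)-\int_I\varphi W\Big|\le C\ell\,n_I\,\e^{-K}
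\]
for every $\varphi$ that is analytic and bounded by one in the complex $1/4$-neighbourhood of $I$.
\end{lemma}

\begin{proof}
Truncating its Chebyshev series approximates $\varphi$ on $I$ within $C\ell\e^{-K}$ by a polynomial of degree $n=\lceil CK\ell\rceil$. Rescale $I$ to $[-1,1]$, preserving mass, and let $A$ consist of two end intervals of length $c/n^2$. Outside $A$, the rescaled weight satisfies $\sqrt{1-t^2}\,w(t)\ge4n$ if $C_1$ is large. The quoted result gives a quadrature of degree $n$ with $n_I$ nodes, each of weight one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
Take $V=2\log K$ in Proposition \ref{prop:exact}. For a large constant $C_2$, choose a real $N\in[C_2K^3,2C_2K^3]$ such that $N\int_1^{4T}\omega$ is an integer. Integrating \eqref{eq:exact} over $(u,\infty)$ gives
\[
N\e^{-u}=\int_0^\infty N\varrho(s)H_{m(s),s}(u)\dd s+\int_1^{4T}N\omega(\mu)H_{\mu,T}(u)\dd\mu.
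\]
Let $u\ge1$. By \eqref{eq:craig}, $H_{\mu,v}(u)$ is analytic in $(\mu,v)$ and bounded by $\log2$ when $|\arg(u+\mu)|<\pi/8$ and $|\arg v|<\pi/4$. This verifies the condition on $\varphi$ in each of the following applications of Lemma \ref{lem:quad}. The nodes do not depend on $u$.

\emph{The segment $v=T$.} Apply the lemma on $[1,4T]$ with $t=\mu$. The weight is at least $cK^3$.

\emph{The curve for $s\ge1$.} Here $N\varrho\ge cC_2K^2$, since $\e^{-V/2}=1/K$. Starting at $V$ and moving in both directions, cut off intervals with length between $1$ and $2$ and with integer mass. Stop at points $s_1\in[1,3]$ and $s_2\in[10K,10K+2]$. The function $m$ is affine on each interval, and the lemma applies with $t=s$ when $C_2$ is large. Discard the range $s>s_2$. This costs $O(\e^{-K})$, since $H_{m(s),s}(u)\le\e^{V/4-s/8}$ there.

\emph{The curve for $s<s_1$.} Use $t=\log s$ and put $t_0=-\log(2K)$. For $t\le t_0$ we have $H_{0,s}(u)\le\e^{-K}$. At a cost $O(K^3\e^{-K})$, we may therefore replace the weight on $t<t_0$ by a constant weight on $[t_0-1,t_0]$. Choose this constant in $[K^3,K^3+1]$ so that the mass of $I=[t_0-1,\log s_1]$ is an integer. The weight on $I$ is at least $cK^3$ within distance one of the endpoints. Elsewhere it equals $Ns\varrho(s)\ge cK^{2-b}$. As $\ell=O(\log K)$ and $b<1$, the lemma applies.

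The total mass used is $O(K^3)$, because $\int_0^{s_2}\varrho=O(1)$. We thus obtain at most $CK^3$ points $(\mu_l,v_l)$. Take independent normal variables with means $\log N+\mu_l$ and variances $v_l$. The cumulative hazard $H$ of their minimum satisfies
\[
|H(y)-\e^y|\le CK^4\e^{-K},\qquad y\le\log N-1.
\]
Since $H$ is convex, difference quotients with step $\e^{-K/2}$ give $|h(y)-\e^y|\le CK^4\e^{-K/2}$ for $y\le\log K$. The density $h\e^{-H}$ therefore differs from the Gumbel density by $O(K^4\e^{-K/2})$ on $[-K,\log K]$. The Gumbel law has mass at most $2\e^{-K}$ outside this interval. Hence the total variation distance is at most $\e^{-K/3}$ for large $K$. Taking $K=(L/C)^{1/3}$ completes the proof.
\end{proof}

\end{document}
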